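# Data Reconstruction in Finite Time: Identifiability of the Training History from Final Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network with activation $t^\alpha$ sees its data through one symmetric tensor, both in a single gradient and in the KKT stationarity equations. Identification from that tensor requires $\alpha\ge3$ and is limited to a bounded number of samples, however wide the network is. We ask whether the weights after finitely many training steps share these limits, and show that they do not. When the output layer starts at zero, the trained neurons lie on an algebraic hypersurface. We prove that for every $\alpha\ge2$ this hypersurface generically determines the ordered list of all gradient tensors. At sufficient width, the final weights alone therefore determine the secret initialization and every iterate. For one pass of online SGD over $n$ samples in $\mathbb R^d$, width $n(d+1)$ suffices to identify all samples in order, and identification is impossible below width $n(d-1)$. Under full-batch training, even quadratic networks reveal datasets of arbitrary size. These results concern exact identifiability and do not give an efficient attack.

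## 1 Introduction

Reconstruction attacks recover training samples from the weights of a network. The attack of Haim et al. (2022) inverts the KKT conditions that hold in the limit of infinite training. Shen et al. (2026) studied when this inversion has a unique answer for two-layer networks with activation $t^\alpha$. They observed that each neuron evaluates a contraction of the tensor $\sum_i b_i x_i^{\otimes\alpha}$. Under a rank condition the neurons determine this tensor, and for $\alpha\ge3$ its decomposition returns the active samples, provided they are linearly independent. For $\alpha=2$ only a moment matrix is visible.

These restrictions appear to belong to the architecture. The tensor has $\binom{d+\alpha-1}{\alpha}$ distinct entries, so it cannot encode a large dataset, and every gradient computed during training passes through a tensor of the same kind. However, different steps use different tensors, and their effects on a neuron do not commute. This suggests two questions.

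*Question 1. Identifiability: Do the final weights merge the tensors of successive steps, or can each one be recovered separately, without knowing the initial hidden weights?*

*Question 2. Width: How many neurons does this take?*

We answer them for networks whose output layer is initialized at zero, a choice used in practice (Zhang et al., 2019). Our results are as follows.

- We prove a unique decomposition theorem for gradient steps. For every $\alpha\ge2$ and every batch size, the hypersurface containing the trained neurons generically determines all the steps and their order.
- We deduce that final weights identify training sets of arbitrary size, already for quadratic activation and with no restriction to margin samples.
- We locate the width threshold for one-pass SGD between $n(d-1)$ and $n(d+1)$. We also show that the conclusion fails for linear activation, for a frozen hidden layer, and for initializations with a joint density in both layers.

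## 2 Related Work

**Dataset reconstruction.** The closest work is Shen et al. (2026), whose model and tensor we use. Wang et al. (2023) apply tensor decomposition to a single observed gradient, and Refael et al. (2025) construct alternative solutions of the KKT equations for ReLU networks. For models that are linear in their parameters, guarantees are given by Loo et al. (2024), Iurada et al. (2025) and Tansley et al. (2026).

With feature learning, Tansley and Cartis (2026) prove identifiability at width of order $nd$. They assume a non-polynomial activation and an exact stationary point of a loss with weight decay toward a known reference. They also show that the stationarity equation fails at short times in unregularized training. We obtain the same order of width at finite time, with unknown initial hidden weights and with polynomial activations, whose feature space has bounded dimension.

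**Verification of training runs.** Proof-of-learning and data forging ask whether different runs can explain the same checkpoints (Jia et al., 2021; Thudi et al., 2022). Baluta et al. (2023) give conditions under which an individual step between known checkpoints cannot be forged. We observe only the last checkpoint.

**Polynomial decomposition.** Uniqueness of compositions goes back to Ritt (1922), and reading a factor from leading coefficients is a classical technique (Kozen and Landau, 1989). Dahlgren et al. (2026) identify the weights of polynomial residual networks from the function they compute. In our problem only the image of the composition is available, so its parametrization is also unknown. To pass from this image to finitely many neurons we use the dimension count of Sontag (2002). Versions of that count appear in Amir et al. (2023) and in Tansley and Cartis (2026).

## 3 Problem Setup

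**Setup.** Let $d\ge2$, and let $\alpha\ge2$ be an integer. The network is
$$\Phi(\theta;x)=\sum_{j=1}^m a_j(w_j^\top x)^\alpha .$$
The samples $(x_i,y_i)$, $i\in[n]$, satisfy $\|x_i\|=1$ and $y_i=\pm1$. Let $\mathcal H$ be the space of real forms of degree $\alpha$ on $\mathbb R^d$, and let $D=\dim\mathcal H=\binom{d+\alpha-1}{\alpha}$.

Training depends on a sample only through the form
$$q_i(w)=y_i(x_i^\top w)^\alpha .$$
To *identify a sample* means to determine $q_i$. This gives $(\pm x_i,y_i)$ for even $\alpha$ and $y_ix_i$ for odd $\alpha$.

Fix $K\ge2$, batches $I_1,\dots,I_K\subseteq[n]$ of size $B$, and step sizes $\eta_k>0$. With the logistic loss $\ell(t)=\log(1+e^{-t})$, both layers are trained by
$$\theta_k=\theta_{k-1}-\eta_k\nabla_\theta\sum_{i\in I_k}\ell\big(y_i\Phi(\theta_{k-1};x_i)\big).$$
Online SGD is the case $B=1$, and full-batch gradient descent is the case $B=n$.

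**Assumption 3.1.** Initially $a_j=0$ for all $j$, and $(w_1,\dots,w_m)$ has a density on $\mathbb R^{md}$.

**Assumption 3.2.** The spaces $V_k=\operatorname{span}\{x_i:i\in I_k\}$ have a common dimension $r$, and $V_{k-1}\cap V_k^\perp=0$ for $k\ge3$. Moreover $\sum_{i\in I_1}q_i\ne0$, and $V_1\ne V_2$ if $r=1$.

Assumption 3.2 holds for almost all inputs, with $r=\min(B,d)$, provided $I_1\neq I_2$ when $B=1$. Unless stated otherwise, the attacker knows only $\theta_K$, $\alpha$, $B$ and $r$.

**The training surface.** Step $k$ applies the same map $G_{T_k}$ to every neuron, where
$$G_T(a,w)=\big(a+T(w),\ w+a\nabla T(w)\big),\qquad T_k=-\eta_k\sum_{i\in I_k}\ell'\big(y_i\Phi(\theta_{k-1};x_i)\big)\,q_i. \tag{3.1}$$
The form $T_k$ is the tensor of Shen et al. (2026), with loss derivatives in place of KKT multipliers. We call $h=(T_1,\dots,T_K)$ the *history*. For any list of forms $h$, define
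$$P_k(w)=\big(A_k(w),W_k(w)\big)=G_{T_k}\circ\dots\circ G_{T_1}(0,w),\qquad Y_h=P_K(\mathbb C^d).$$
Every final neuron lies on the *training surface* $Y_h\subset\mathbb C^{d+1}$.

## 4 Identifiability of the Training History

We first consider two cases in which the steps merge, and then show that they remain separate when $\alpha\ge2$ and both layers are trained. Full proofs are in Appendix A.

### 4.1 Linear networks and frozen features

If $\alpha=1$, then $P_K$ is a linear map with $d(d+1)$ entries, regardless of $K$. If the hidden layer is frozen, then $P_K(w)=(\sum_kT_k(w),w)$, which retains only $D$ numbers. In both cases long histories are lost.

### 4.2 Homogeneous polynomial activations

We exclude some degenerate histories. Real subspaces are identified with their complexifications, and $u^\top v$ is always bilinear. Put
$$\varphi_1(w)=w,\qquad \varphi_k=\nabla T_k\circ\varphi_{k-1}\quad(k\ge2),$$
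$$t_1=T_1,\qquad t_2=T_1+T_2,\qquad t_k=T_k\circ\varphi_{k-1}\quad(k\ge3).$$

**Definition 4.1.** A list $h\in\mathcal H^K$, $K\ge1$, is *regular of rank $r$* if $T_1\ne0$, each $T_k$ factors through the orthogonal projection $\Pi_k$ onto a real $r$-dimensional space $V_k$, and the following hold over $\mathbb C$.

- **(R1)** If $k\ge2$, $z\in V_k\setminus0$ and $T_k(z)=0$, then $\nabla T_k(z)\notin\mathbb Cz$.
- **(R2)** $V_{k-1}\cap V_k^\perp=0$ for $k\ge3$.
- **(R3)** If $K\ge 2$, then $t_1$ and $t_2$ are coprime. If $r\ge2$, all the $t_k$ are pairwise coprime, and $t_k$ is squarefree for $k\ge3$.
- **(R4)** $P_K^{-1}(0)=\{0\}$.

Regularity is not an extra assumption on training. We will prove that it holds almost surely.

**Theorem 4.1.** *Let $h$ and $h'$ be regular histories of the same rank, possibly of different lengths. Then $Y_h$ and $Y_{h'}$ are irreducible hypersurfaces, and $Y_h=Y_{h'}$ implies $h=h'$.*

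*Proof sketch.* Both histories give normalizations of the common surface, so their parametrizations differ by a polynomial automorphism. The two states before the last step are therefore polynomial vectors in the same variables. Leading forms, together with the identity $Z^\top d(\nabla T(Z))=(\alpha-1)\,dT(Z)$, show that the two last steps agree up to a linear change of variables. The lower-order terms force this change to be the identity. We remove the last step and repeat. ∎

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, suppose*
$$m\ge K\min\{B(d+1),\,2D\}. \tag{4.1}$$
*Consider the regular histories of rank $r$ in which each form is a linear combination of $B$ powers of real linear forms. Almost surely, the true history is the unique shortest one whose surface contains all final neurons, and each final neuron has exactly one preimage under $P_K$.*

*Hence $\theta_K$ determines $K$, the forms $T_1,\dots,T_K$, and the iterates $\theta_0,\dots,\theta_{K-1}$.*

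*Proof sketch.* By Theorem 4.1, each neuron imposes a nontrivial equation on any competing history, and (4.1) provides more equations than parameters. The true history depends on the neurons themselves. We handle this dependence by showing that $(T_2,\dots,T_K)$ has a joint density, which also gives regularity. ∎

### 4.3 From the history to the samples

**Theorem 4.3.** *Under the hypotheses of Theorem 4.2, the following hold almost surely.*

1. *Suppose $B=1$, or $\alpha\ge3$ and the inputs within each batch are linearly independent. Then $\theta_K$ identifies the samples used at every step.*
2. *Suppose training is full-batch, $\alpha=2$, and the inputs are linearly independent. Then $\theta_K$ identifies all samples.*
3. *Suppose training is full-batch, the inputs span $\mathbb R^d$, and the step sizes are known. If $K\ge n(d-1)+2$ and $m\ge2KD$, then $\theta_K$ determines all inputs up to sign.*

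Part 2 treats the quadratic case, where KKT stationarity does not identify the samples, and it applies after as few as two steps. Parts 1 and 3 place no bound on $n$ in terms of $d$ and $\alpha$. For example, a quadratic network on $\mathbb R^2$ computes a function with three coefficients, yet its weights can determine arbitrarily many samples.

## 5 The Width Threshold

We now show where exact recovery stops. The proof is in Appendix B.

**Theorem 5.1.** *Fix the labels, batches and step sizes. Let the inputs have a density on $(\mathbb S^{d-1})^n$ and be independent of the initialization, which follows Assumption 3.1 in cases 1–3. In each case below, any measurable function of $\theta_K$ returns the inputs, up to signs and order, with probability zero.*

1. *$\alpha\ge2$ and $m<n(d-1)$.*
2. *$\alpha=1$ and $n(d-1)>d(d+1)$.*
3. *The hidden layer is frozen and $n(d-1)>D$.*
4. *$\alpha\ge2$ and the two layers have a joint initial density on $\mathbb R^{m(d+1)}$.*

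**Remark.** One pass over the data has $n=KB$. In the setting of Theorem 4.3(1), recovery therefore succeeds with probability one for $m\ge n(d+1)$, and with probability zero for $m<n(d-1)$. Cases 2–4 hold at every width.

## 6 Discussion

For polynomial networks, both the degree-three threshold and the bound on the number of recoverable samples come from observing a single tensor. After finitely many steps from a zero output layer, the degree threshold is two and the one-pass capacity grows linearly with width.

The results assume exact weights and pure-power activations. The decoding problem in Theorem 4.2 is semialgebraic, but its degree is exponential in $K$, and we prove no useful bound on running time or precision. When samples are reused, our sufficient width grows with the number of steps. Whether width $O(nd)$ suffices for arbitrarily many epochs remains open.

## References

- Amir, Gortler, Avni, Ravina, Dym (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS.
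- Baluta, Nikolić, Jain, Aggarwal, Saxena (2023). Unforgeability in stochastic gradient descent. CCS.
- Dahlgren, Marchetti, Kohn (2026). Polynomial residual networks are generically identifiable. arXiv:2610.33738.
- van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge.
- Haim, Vardi, Yehudai, Shamir, Irani (2022). Reconstructing training data from trained neural networks. NeurIPS.
- Hartshorne (1977). *Algebraic Geometry*. Springer.
- Iurada, Bombari, Tommasi, Mondelli (2025). A law of data reconstruction for random features (and beyond). Preprint.
- Jia et al. (2021). Proof-of-learning: definitions and practice. arXiv:2103.05633.
- Kozen, Landau (1989). Polynomial decomposition algorithms. *J. Symbolic Comput.* 7.
- Leurgans, Ross, Abel (1993). A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.* 14.
- Loo, Hasani, Lechner, Amini, Rus (2024). Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR.
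- Refael, Smorodinsky, Lindenbaum, Safran (2025). No prior, no leakage. arXiv:2509.21296.
- Ritt (1922). Prime and composite polynomials. *Trans. AMS* 23.
- Shen, Wang, Qian, Lei (2026). Data reconstruction: identifiability and optimization with sample splitting. arXiv:2602.08723.
- Sontag (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
- Tansley, Cartis (2026). The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.
- Tansley, Makhlouf, Massart, Cartis (2026). Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.
- Thudi, Jia, Shumailov, Papernot (2022). On the necessity of auditable algorithmic definitions for machine unlearning. USENIX Security.
- Wang, Lee, Lei (2023). Reconstructing training data from model gradient, provably. AISTATS.
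- Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS* 9.
- Zhang, Dauphin, Ma (2019). Fixup initialization. ICLR.

## Appendix A. Proofs for Identifiability

### A.1 Preliminaries and notation

For a nonzero polynomial or polynomial vector $F$, write $\bar F$ for its homogeneous part of highest degree. A polynomial map is *dominant onto* a space $V$ if its image is Zariski dense in $V$. Its differential is then onto $V$ at a general point. If two homogeneous maps of positive degree differ by a nonzero rational scalar factor, the same forms vanish on their images. Thus one is dominant onto $V$ exactly when the other is.

Regularity is a semialgebraic condition, and prefixes of regular histories are regular. By (R1) and Euler's identity, $\nabla T_k$ has no zero in $V_k\setminus0$ for $k\ge2$. It is therefore a finite surjective map $V_k\to V_k$. Euler's identity also gives, for every form $T$ of degree $\alpha$ and every polynomial vector $Z$,
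$$Z^\top d\big(\nabla T(Z)\big)=(\alpha-1)\,d\big(T(Z)\big). \tag{A.1}$$
Induction on $k$ shows that $A_k=O(|w|^\alpha)$ and $W_k=w+O(|w|^2)$ near $0$.

**Lemma A.1 (Normalization).** *If $h$ is regular, then $P_K$ is finite and birational onto the irreducible hypersurface $Y_h$. Near $0$, this hypersurface is smooth and tangent to $\{a=0\}$. If $h'$ is also regular and $Y_h=Y_{h'}$, then $P_K=P'_{K'}\circ\psi$ for a polynomial automorphism $\psi(w)=w+O(|w|^2)$.*

*Proof.* We first show that $G_T$ is proper for $T=T_k$, $k\ge2$. Take a sequence $(a,w)$ with bounded image and put $z=\Pi_kw$. The component $w-z$ is unchanged by $G_T$, so it is bounded. If $z$ is bounded, so is $a$.

Otherwise pass to a subsequence with $|z|\to\infty$ and $z/|z|\to u$. Since $z+a\nabla T(z)$ is bounded and $\nabla T(u)\ne0$, the scalar $a|z|^{\alpha-2}$ tends to a nonzero limit and $\nabla T(u)\in\mathbb Cu$. In particular $a$ is bounded. Then $T(z)$ is bounded, so $T(u)=0$, contradicting (R1).

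The map $P_1=(T_1,w)$ is also proper. Hence $P_K$ is a proper polynomial map, so it is finite, with closed irreducible image of dimension $d$. By properness and (R4), all preimages of points near $0$ lie near $0$. There $P_K$ is an embedding tangent to $\{a=0\}$. Thus $P_K$ has degree one onto its image and is the normalization of $Y_h$.

Uniqueness of normalization gives $\psi$. By (R4) we have $\psi(0)=0$, and $W_K=W'_{K'}\circ\psi$ gives $D\psi(0)=I$. ∎

Let $\mu_k=\deg A_k$ and $\nu_k=\deg W_k$. Let $s_k$ be a greatest common divisor of the entries of $\bar W_k$, and put $\rho_k=\bar A_k/s_k$.

**Lemma A.2 (Leading forms).** *Let $h$ be regular and $k\ge2$.*

1. *$|\mu_k-\nu_k|=\alpha-1$, $\ \nu_k>\nu_{k-1}$, $\ \mu_k\ge\mu_{k-1}$, and $\bar W_k$ is dominant onto $V_k$.*
2. *For $k\ge3$, $\ \bar A_k=T_k(\bar W_{k-1})$ and $\bar W_k=\bar A_{k-1}\nabla T_k(\bar W_{k-1})$.*
3. *If $r\ge2$, we may take $\bar W_k=s_k\varphi_k$, where $s_k$ is a product of powers of $t_1,\dots,t_{k-1}$. Then $\bar A_k=s_{k-1}^\alpha t_k$ for $k\ge3$.*
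4. *In lowest terms, the numerator and denominator of $\rho_k$ both have degree at least two.*

*Proof.* We have $(\mu_1,\nu_1)=(\alpha,1)$, $A_2=t_2$ and $W_2=w+t_1\nabla T_2$. Hence $(\mu_2,\nu_2)=(\alpha,2\alpha-1)$.

For $k\ge3$, induction gives $\mu_{k-1}<\alpha\nu_{k-1}$, and (R2) makes $\Pi_k\bar W_{k-1}$ dominant onto $V_k$. The expressions in part 2 are therefore nonzero and are the leading terms. This gives $\mu_k=\alpha\nu_{k-1}$ and $\nu_k=\mu_{k-1}+(\alpha-1)\nu_{k-1}$, proving parts 1 and 2.

The map $\varphi_k$ has image $V_k$ and zero set $V_2^\perp$. If $r\ge2$, its entries therefore have no common factor. Part 3 follows with $s_2=t_1$ and $s_k=\bar A_{k-1}s_{k-1}^{\alpha-1}$. Moreover $\rho_2=t_2/t_1$ and $\rho_k=t_k/\rho_{k-1}$. By (R3), $t_k$ remains in the numerator and $t_{k-1}$ in the denominator.

If $r=1$, write $T_2=b\lambda^\alpha$ with $\lambda$ linear. Up to constants, $\rho_2=t_2/(t_1\lambda^{\alpha-1})$ and $\rho_k=1/\rho_{k-1}$. The first fraction is in lowest terms, because $t_2$ is coprime to $t_1$ and to $T_2=t_2-t_1$. ∎

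### A.2 Proof of Theorem 4.1

Take $\psi$ from Lemma A.1. We use induction on $K+K'$.

Suppose first that $K=1$. If $K'\ge2$, put $(A',W')=P'_{K'-1}\circ\psi$ and $Z'=\Pi'_{K'}W'$. Then
$$\Pi'_{K'}w=Z'+A'\nabla T'_{K'}(Z').$$
The right side has degree $\deg A'+(\alpha-1)\deg Z'>1$, which is impossible. So $K'=1$, $\psi$ is the identity, and $T_1=T_1'$. The case $K'=1$ is symmetric.

Now assume $K\ge K'\ge2$. Write $T,V,\Pi$ and $T',V',\Pi'$ for the data of the two last steps, and put
$$(A,W)=P_{K-1},\quad (A',W')=P'_{K'-1}\circ\psi,\quad Z=\Pi W,\quad Z'=\Pi'W',\quad N=\Pi'|_V:V\to V'.$$
The equality $G_T(A,W)=G_{T'}(A',W')$ implies
$$A+T(Z)=A'+T'(Z'), \tag{A.2}$$
$$\Pi'W+A\,N\nabla T(Z)=Z'+A'\nabla T'(Z'). \tag{A.3}$$
Let $\mu,\nu,\mu',\nu'$ be the degrees of $A,Z,A',Z'$, so that $\nu=\deg W$. The polynomial $A'$ is nonzero and vanishes to order at least $\alpha$ at $0$, and $Z'=\Pi'w+O(|w|^2)$. The right side of (A.3) has leading form $\bar A'\nabla T'(\bar Z')$. Hence
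$$\mu'+(\alpha-1)\nu'\le\mu+(\alpha-1)\nu. \tag{A.4}$$

**The case $K=K'=2$.** Here (A.4) forces $\mu'=\alpha$ and $\nu'=1$, so $A'=T_1'$ and $Z'=\Pi'w$. Thus
$$T_1+T_2=T_1'+T_2',\qquad T_1\,N\nabla T_2=T_1'\,\nabla T_2'.$$
The values of $\nabla T_2'$ span $V'$, so $N$ is invertible.

If $r\ge2$, taking greatest common divisors gives $T_1'=cT_1$ and $N\nabla T_2=c\nabla T_2'$. Comparing zero sets gives $V=V'$, so $N=I$ and $T_2'=T_2/c$. If $r=1$, each side of the second identity contains two distinct linear factors, with exponents $\alpha$ and $\alpha-1$. Unique factorization again makes $T_k'$ proportional to $T_k$ for $k=1,2$. Since $T_1,T_2$ are linearly independent, the first identity gives $h=h'$.

From now on $K\ge3$, so $\nu\ge3$ and $|\mu-\nu|=\alpha-1$.

**Step 1: $\nu'\ge\nu$.** Suppose $\nu'=1$. Then $Z'=\Pi'w$, and (A.2) gives $\bar A'=\bar A_K$. The right side of (A.3) has degree greater than $\nu$, so $N\ne0$ and
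$$N\bar W_K=\bar A_K\nabla T'(w).$$
It follows that $N$ is invertible and $\bar A_K$ divides $s_K$. This contradicts Lemma A.2(4).

Thus $\nu'\ge2$, and (A.4) gives $\mu'<\alpha\nu$. By (A.2), $T'(Z')$ has leading form $\bar A_K$, of degree $\alpha\nu$. Hence $\nu'\ge\nu$. Again (A.3) forces $N\ne0$, and its leading terms give
$$N\bar W_K=\bar A'p,\qquad p:=\nabla T'(\bar Z'). \tag{A.5}$$
In particular, $p$ is dominant onto $U:=NV$.

**Step 2: $N$ is invertible.** Suppose not. Then $r\ge2$. We claim that there is a nonzero form $H$ on $U$ such that
$$H(p(w))=0\quad\text{whenever }t_K(w)=0. \tag{A.6}$$

Let $U^\circ$ be the orthogonal complement of $U$ in $V'$. Decompose $Z'=u+v$ and $\nabla T'(Z')=\gamma+\delta$ along $U\oplus U^\circ$. Then $\bar\gamma=p$, and $u\ne0$ because its linear part is nonzero. Projecting (A.3) onto $U^\circ$ gives
$$A'\delta=\Pi_{U^\circ}W-v, \tag{A.7}$$
so $\deg\delta\le\nu'-\mu'$.

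*Case (a): $\alpha\ge3$ or $\nu'=\nu$.* By (A.1),
$$(\alpha-1)\,d\big(T'(Z')\big)=u^\top d\gamma+v^\top d\delta .$$
Give each $dw_i$ degree one. The left side has degree $\alpha\nu$. The first term on the right has degree $\deg u+(\alpha-1)\nu'$, since $dp$ is generically onto $U$. The last term has degree at most $2\nu'-\mu'$. This is smaller than the degree of the first term if $\alpha\ge3$, and smaller than the degree of the left side if $\nu'=\nu$. In both situations,
$$(\alpha-1)\,d\bar A_K=\bar u^\top dp.$$

By the Jacobian criterion, there is a nonzero polynomial $R$ on $\mathbb C\times U$ with $R(\bar A_K,p)=0$. After dividing by a power of the first variable, we may assume $R(0,\cdot)\ne0$. Since $t_K$ divides $\bar A_K$, the polynomial $R(0,\cdot)$ vanishes on the cone $p(\{t_K=0\})$. Any nonzero homogeneous component of it serves as $H$.

*Case (b): $\alpha=2$ and $\nu'>\nu$.* Write $T'(z)=\frac12z^\top Sz$, with $S$ real, symmetric and invertible on $V'$. Since $\deg T'(Z')<2\nu'$, we have $p^\top S^{-1}p=0$. Dominance and polarization give $S^{-1}U\subseteq U^\circ$. Hence $\bar v=\bar Z'=S^{-1}p$, and (A.7) gives $\bar A'\bar\delta=-S^{-1}p$. Also,
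$$T'(Z')=\delta^\top S^{-1}\gamma+\tfrac12\delta^\top S^{-1}\delta,\qquad \deg\delta<\deg\gamma .$$
The form $H(z)=z^\top S^{-2}z$ is positive definite on the real points of $U$, so $H(p)\ne0$. Taking leading terms yields $\bar A'\bar A_K=-H(p)$. This proves (A.6) in the second case.

By (A.5), $\bar A'p=s_KN\varphi_K$, and $s_K$ is coprime to $t_K$. So $H(N\varphi_K)$ vanishes on $\{t_K=0\}$. Since $\Pi\varphi_{K-1}$ maps onto $V$, we obtain
$$H(N\nabla T(z))=0\quad\text{for all }z\in V\text{ with }T(z)=0. \tag{A.8}$$

Choose $0\ne\kappa\in\ker N$. By (R1) and $r\ge2$, $T$ is not a power of a linear form. Some irreducible component $C$ of $\{z\in V:T(z)=0\}$ is therefore not contained in $\kappa^\perp$.

Since $\nabla T$ is finite, its restriction to $C$ has rank $r-1$ at a general point $z$. By (A.1), the image of its differential lies in $V\cap z^\perp$, so it equals that space. As $\kappa\notin z^\perp$, the map $N$ sends this space onto $U$. Thus $N\nabla T(C)$ is dense in $U$, contradicting (A.8).

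**Step 3: the leading forms agree up to a linear map.** Now $p$, and hence $\bar Z'$, is dominant onto $V'$. So $T'(\bar Z')\ne0$, and
$$T'(\bar Z')=T(\bar Z),\qquad \nu'=\nu,\qquad\mu'=\mu. \tag{A.9}$$
We show that $\bar A'=\zeta\bar A$ for a constant $\zeta\ne0$. If $r=1$, (A.9) makes the single coordinates of $\bar Z'$ and $\bar Z$ proportional, and (A.5) gives the claim.

If $r\ge2$, write $\bar Z'=s'\varphi'$, where the entries of $\varphi'$ have no common factor. The entries of $\nabla T'(\varphi')$ have the same common zero set, so they have no common factor either. By (A.5), we can rescale so that $\nabla T'(\varphi')=N\varphi_K$. Then $T'(\varphi')$ and $t_K$ have equal degrees, and (A.9) reads
$$s'^{\,\alpha}\,T'(\varphi')=s_{K-1}^\alpha t_K .$$
Each prime factor of $t_K$ occurs exactly once on the right, so it divides $T'(\varphi')$. Hence $T'(\varphi')$ is proportional to $t_K$, and $s'$ is proportional to $s_{K-1}$. The claim follows from (A.5).

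Equation (A.5) now becomes $N\nabla T(\bar Z)=\zeta p$. Applying (A.1) to both sides of $T'(\bar Z')=T(\bar Z)$ gives
$$\big(\zeta^{-1}N^\top\bar Z'-\bar Z\big)^\top d\big(\nabla T(\bar Z)\big)=0 .$$
The differential is generically onto $V$, so $\bar Z'=L\bar Z$ with $L=\zeta(N^\top)^{-1}:V\to V'$. By (A.9) and dominance, $T'\circ L=T$ on $V$. Also $L^\top N=\zeta I$.

**Step 4: the last steps agree.** Write
$$Z'=L(Z+e),\qquad A'=\zeta(A+g),\qquad \deg e<\nu,\quad\deg g<\mu .$$
Then $e(0)=0$, and $g$ vanishes to order at least $\alpha$ at $0$. Equations (A.2) and (A.3) become
$$T(Z+e)-T(Z)=(1-\zeta)A-\zeta g, \tag{A.10}$$
$$(A+g)\nabla T(Z+e)-A\nabla T(Z)=\zeta^{-1}L^\top\big(\Pi'W-L(Z+e)\big). \tag{A.11}$$
Their right sides have degrees at most $\mu$ and $\nu$ respectively.

Suppose $(e,g)\ne0$, and let $\epsilon=\max(\deg e-\nu,\ \deg g-\mu)$. The vanishing orders and $\mu\le\nu+\alpha-1$ give $1-\nu\le\epsilon<0$. Let $e_*$ and $g_*$ be the homogeneous parts of degrees $\nu+\epsilon$ and $\mu+\epsilon$. The parts of the two left sides of degrees $\alpha\nu+\epsilon$ and $\mu+(\alpha-1)\nu+\epsilon$ are
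$$\Lambda_1=\nabla T(\bar Z)^\top e_*,\qquad \Lambda_2=g_*\nabla T(\bar Z)+\bar A\,\nabla^2T(\bar Z)e_* .$$
They cannot both vanish. Otherwise the identity $\bar Z^\top\Lambda_2=\alpha g_*T(\bar Z)+(\alpha-1)\bar A\Lambda_1$ gives $g_*=0$, and generic invertibility of the Hessian on $V$ gives $e_*=0$.

- If $\Lambda_1\ne0$, then $(\alpha-1)\nu+1\le\alpha\nu+\epsilon\le\mu\le\nu+\alpha-1$. This forces $\alpha=2$ and equality throughout. Hence $\Lambda_1=(1-\zeta)\bar A$. Since $s_{K-1}$ divides $\Lambda_1$, the fraction $\rho_{K-1}$ is a polynomial.
- If $\Lambda_2\ne0$, then $\mu+(\alpha-2)\nu+1\le\mu+(\alpha-1)\nu+\epsilon\le\nu$. This forces $\alpha=2$, $\mu=\nu-1$ and $\epsilon=1-\nu$. Hence $g_*=0$ and $e_*$ is linear. By (A.11), $\bar A\,(\nabla^2T)e_*$ is a constant linear image of $\bar W$, so it is divisible by $s_{K-1}$. The denominator of $\rho_{K-1}$ then divides a nonzero linear form.

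Both conclusions contradict Lemma A.2(4). Thus $e=0$ and $g=0$.

Now (A.10) gives $\zeta=1$, and the linear part of (A.11) gives $\Pi'=L\Pi$. The two orthogonal projections have the same kernel, so $V=V'$ and $L=I$. Therefore $T'=T$, $A'=A$ and $Z'=Z$, and also $W'=W_K-A\nabla T(Z)=W$. The two prefixes have the same surface, and induction completes the proof. ∎

### A.3 Proof of Theorem 4.2

Let $E_k=\operatorname{span}\{q_i:i\in I_k\}$, so that $T_k\in E_k$. The first form $T_1=\frac{\eta_1}2\sum_{i\in I_1}q_i$ is nonzero and does not depend on the initialization.

**Lemma A.3.** *For almost every $(T_2,\dots,T_K)\in E_2\times\dots\times E_K$, the history is regular of rank $r$.*

*Proof.* Fix a regular prefix of length $k-1$ and consider appending $T\in E_k$. Condition (R2) is assumed. For $r=1$, conditions (R1) and (R3) hold whenever $T\ne0$.

For $r\ge2$ we use Bertini's theorem: on a smooth complex variety, a general member of a linear system is smooth away from the base locus (Hartshorne, 1977, III.10). The system $E_k$ has no base point on $\mathbb P(V_k)$. A general member is therefore smooth and transverse to the quadric $z^\top z=0$, where for $r=2$ transverse means disjoint. A point violating (R1) would be a singular point or a point of tangency with this quadric. Thus (R1) holds.

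The system $\{T\circ\varphi_{k-1}:T\in E_k\}$ has base locus $V_2^\perp$, of codimension at least two. Its general member is squarefree and coprime to any fixed nonzero polynomial, which gives (R3). The exceptional forms lie in a proper algebraic subset, whose real points have measure zero.

For (R4), fix $T$ satisfying (R1). By properness, $G_T^{-1}(0)\setminus0$ is finite, and each of its points has $a\ne0$. By Lemma A.1, the line through $0$ and such a point is not contained in the surface of the prefix, so it meets that surface in finitely many points. If $c^{\alpha-1}=\tau\neq 0$, homogeneity gives
$$G_{\tau T}^{-1}(0)=c^{-1}G_T^{-1}(0).$$
Thus $\tau T$ satisfies (R4) for all but finitely many $\tau$. Fubini's theorem finishes the proof. ∎

Below, *definable* means definable in the real exponential field. This structure is o-minimal (Wilkie, 1996) and contains all semialgebraic sets.

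**Lemma A.4 (Counting).** *Let $(Z_\lambda)_{\lambda\in\Omega}$ be a definable family of subsets of $\mathbb R^M$, each of dimension less than $M$. If $\dim\Omega<J$, then for almost every $(z_1,\dots,z_J)$, no $Z_\lambda$ contains all the $z_j$.*

*Proof.* By the fibre dimension formula (van den Dries, 1998, Ch. 4), the set of tuples $(\lambda,z_1,\dots,z_J)$ with every $z_j\in Z_\lambda$ has dimension at most $\dim\Omega+J(M-1)<JM$. Its projection to $\mathbb R^{JM}$ is null. ∎

Write $\omega=(w_1,\dots,w_m)$ for the initial hidden weights. Put $F_k=E_k$; when $r=d$ we also allow the choice $F_k=\mathcal H$. Define $u_k\in F_{k+1}^*$ by
$$u_k(f)=\sum_{j=1}^mA_k(w_j)\,f(W_k(w_j)).$$
Then $u_k(q_i)=y_i\Phi(\theta_k;x_i)$. By (3.1), $T_{k+1}$ is a function of $u_k$, with differential
$$\dot u\mapsto-\eta_{k+1}\sum_{i\in I_{k+1}}\ell''(u_k(q_i))\,\dot u(q_i)\,q_i .$$
This differential is onto $E_{k+1}$ because $\ell''>0$.

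**Lemma A.5 (Density).** *Suppose $m>\sum_{k=2}^K(\dim E_k+\dim F_k)$. For each $j$, the vector $(w_j,u_1,\dots,u_{K-1})$ has a joint density. So does $(w_j,T_2,\dots,T_K)$, on $\mathbb R^d\times\prod_{k\ge2}E_k$.*

*Proof.* A smooth map that is a submersion almost everywhere pulls null sets back to null sets. It therefore suffices to show, by induction on $k$, that $\omega\mapsto(w_j,u_1,\dots,u_k)$ is such a map. The case $k=0$ is clear. The induction hypothesis and Lemma A.3 show that $(T_1,\dots,T_k)$ is regular for almost every $\omega$.

First hold the history fixed. For a regular history with forms in the given spaces, and for $0\ne(f_1,\dots,f_k)\in F_2\times\dots\times F_{k+1}$, put
$$Q=\sum_{l\le k}A_l\,f_l(W_l).$$
If $f_l\ne0$, then $f_l(\bar W_l)\ne0$. This is immediate for $l=1$, and follows from Lemma A.2 and Assumption 3.2 for $l\ge2$. The nonzero summands thus have the distinct degrees $\mu_l+\alpha\nu_l$, so $Q$ is nonconstant.

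Apply Lemma A.4 to the sets $\{\nabla Q=0\}$, parametrized by the history and by $(f_l)$ on a unit sphere. The parameter set has dimension less than $m-1$. For almost every $\omega$, no such $Q$ has $\nabla Q(w_i)=0$ for all $i\ne j$. Equivalently, the differential of $(w_j,u_1,\dots,u_k)$ with the history held fixed is onto, simultaneously for all these regular histories.

Now let the history vary with $\omega$. The differential of $u_l$ gains a linear combination of $dT_2,\dots,dT_l$, which is a linear combination of the total differentials $du_1,\dots,du_{l-1}$. The total differential is therefore obtained from the previous one by an invertible triangular transformation, and is also onto. ∎

*Proof of Theorem 4.2.* Since $\dim E_k\le\min(B,D)$, condition (4.1) allows us to apply Lemma A.5 with $F_k=E_k$. By Lemma A.3, the true history is almost surely regular.

Let $\Omega$ be the set of pairs $h\ne h'$, where $h\in\{T_1\}\times\prod_{k\ge2}E_k$ is regular and $h'$ is a competitor as in the theorem, of length at most $K$. Then
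$$\dim\Omega\le(K-1)\min(B,D)+K\min(Bd,D)<m .$$
By Theorem 4.1, $Y_h$ and $Y_{h'}$ are distinct irreducible hypersurfaces. So $\{w\in\mathbb R^d:P_K(w)\in Y_{h'}\}$ has dimension less than $d$. By Lemma A.4, almost surely no such competitor contains all the final neurons.

Finally, for a regular history, birationality confines the points that share their image under $P_K$ with another point to a proper algebraic set. By Lemma A.5 and Fubini's theorem, almost surely no $w_j$ lies in this set. This recovers $\theta_0$, and (3.1) gives every iterate. ∎

### A.4 Proof of Theorem 4.3

By Theorem 4.2 we know every $T_k=\sum_{i\in I_k}\beta_{ki}q_i$, where $\beta_{ki}>0$. Once a summand is known, $q_i$ follows from the normalization $\max_{\|w\|=1}|q_i(w)|=1$.

**Part 1.** For $B=1$ there is one summand. For $\alpha\ge3$, a sum of nonzero multiples of $\alpha$-th powers of $B$ independent linear forms has a unique decomposition into $B$ such terms. This is Jennrich's theorem (Leurgans et al., 1993), which Shen et al. (2026) use in the same way.

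**Part 2.** Let $X$ have columns $x_i$. The matrix of $T_k$ is $M_k=X\operatorname{diag}(y_i\beta_{ki})X^\top$, so
$$M_2M_1^\dagger=X\operatorname{diag}(\beta_{2i}/\beta_{1i})X^\dagger .$$
By Lemma A.5, the ratios are almost surely distinct. The eigenvectors with nonzero eigenvalue give the $\pm x_i$, and $M_1$ then gives the labels.

**Part 3.** Apply Lemma A.5 with $F_k=\mathcal H$. The functionals $u_1,\dots,u_{K-1}\in\mathcal H^*$ have a joint density, and they are known because the iterates are known. We also know the values $\Gamma(u_k)=-T_{k+1}/\eta_{k+1}$ of the analytic map
$$\Gamma(u)=\sum_{i=1}^n\ell'(u(q_i))\,q_i .$$

Suppose another dataset gives a map $\Gamma'$ identically equal to $\Gamma$. Choose $v$ so that $|x^\top v|$ takes distinct nonzero values on the distinct input lines of the two datasets, and let $u$ be evaluation at $v$. Since $\ell''$ is even,
$$\frac d{dt}\,u\big(\Gamma(tu)\big)=\sum_ic_i^2\,\ell''(c_it),\qquad c_i=|x_i^\top v|^\alpha .$$
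The functions $\ell''(ct)$ decay like $e^{-ct}$, so they are linearly independent for distinct $c>0$. The two datasets therefore have the same inputs up to sign, with multiplicities.

For any dataset with different inputs, $\{u:\Gamma(u)=\Gamma'(u)\}$ is thus a proper analytic subset of $\mathcal H^*$. These sets form a definable family with $n(d-1)<K-1$ parameters. By Lemma A.4, almost surely none of them contains all the $u_k$. ∎

## Appendix B. Proof for the Width Threshold

*Proof of Theorem 5.1.* Write $\theta_K=\Psi(X,\omega)$, where $X\in(\mathbb S^{d-1})^n$ and $\omega$ is the random part of the initialization. The map $\Psi$ is analytic on a connected manifold, so it has constant rank on an open set of full measure. We claim that at almost every point, $\ker d\Psi$ contains a vector with nonzero $X$-component.

In cases 1 and 4, each update is $O(\|\theta\|^\alpha)$ near zero. Hence $\partial_\omega\Psi$ is injective at $\omega=0$, and by analyticity it is injective almost everywhere. The domain has dimension $n(d-1)+md$ in case 1 and $n(d-1)+m(d+1)$ in case 4. Both exceed the dimension $m(d+1)$ of the target, which proves the claim.

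In cases 2 and 3, fix $\omega$. By Section 4.1, the map $X\mapsto\Psi(X,\omega)$ factors smoothly through a space of dimension $d(d+1)$ or $D$ respectively. This is less than $n(d-1)$, so the claim holds again.

Near such a point, constant rank lets us extend the kernel vector to a smooth vector field in $\ker d\Psi$. In a small flow box, $\Psi$ is constant along each flow line and $X$ is injective along it. A function of $\Psi$ returns one answer on the whole line, and only finitely many $X$ agree with that answer up to signs and order. By Fubini's theorem, the set on which it succeeds is null in the box. Countably many boxes cover a set of full measure, and $(X,\omega)$ has a density, so the success probability is zero. ∎
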